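\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\lo}{\mathsf{l}}

\title{De-Biased Machine Learning with Gaussian Tail Accuracy,\\ and Inference on Local Parameters without Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the non-asymptotic Gaussian approximation of Chernozhukov, Newey, and Singh for de-biased machine learning. Their theorem bounds the absolute error of the approximation, and nuisance error of size $\delta$ contributes $\delta^{2/3}$. Under the same hypothesis, and for arbitrary cross-fitted learners, we bound the \emph{relative} error in the tails of the feasible $t$-statistic. At the threshold $t$, nuisance error contributes $(1+t)\delta$, which cannot be improved. We then remove the sparsity requirement for local parameters when the design and the dictionary are H\"older continuous in the localizing variable. With a multiscale Dantzig selector, the regression and the Riesz representer may both be completely dense. For a scalar localizing variable, bandwidth $h$, a Lipschitz dictionary of size $p\ge n$, and coefficients of $\ell_1$ norm at most $B$, the Gaussian approximation error is of order at most $(nh)^{-1/2}+B\sqrt{h\log p}$. A minimax lower bound matches the second term.

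\medskip\noindent\textbf{Keywords:} Neyman orthogonality, self-normalized moderate deviations, dense models.
\end{abstract}

\section{Introduction}

Treatment effects and policy effects are linear functionals of a regression. So are their local versions, which average over a small neighborhood of a covariate value. De-biased machine learning (DML) estimates such a functional by averaging an orthogonal score, in which the regression and a Riesz representer are learned on other folds of the data.

Chernozhukov, Newey, and Singh (2022), henceforth CNS, give one non-asymptotic theorem for global and local functionals. Suppose that a summary of the nuisance errors is at most $\delta$ with probability $1-\varepsilon$. For a fixed number of folds, their Theorem~4.1, optimized over its free parameter, reads
\begin{equation}\label{eq:cns}
\sup_t\big|\Pr(\sqrt n(\hat\theta-\theta_0)/\sigma\le t)-\Phi(t)\big|\lesssim \frac{(\kappa/\sigma)^3}{\sqrt n}+\delta^{2/3}+\varepsilon,
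\end{equation}
where $\sigma$ and $\kappa$ are the $L^2$ and $L^3$ norms of the true score. Their Corollary~4.4 makes $\delta$ small when both nuisance functions have coefficients of bounded $\ell_1$ norm and at least one of them is sparse.

Two things limit the use of this theory. Local parameters are usually reported at many points at once, which calls for accuracy far in the tails, where an absolute bound says nothing. And there may be no reason to believe that either nuisance function is sparse. We address both. The contributions and their limits are as follows.
\begin{enumerate}
\item Under the hypothesis of CNS, we prove a Cram\'er-type theorem for the DML $t$-statistic (Theorem~\ref{thm:main}). Apart from the event on which the learners fail, its tail probability at $t$ equals the Gaussian one times $1+O\{(1+t)^3(\kappa/\sigma)^3/\sqrt n+(1+t)\delta\}$. The learners need not be stable or bounded, and their errors need only two moments.
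\item It follows that $\delta$ replaces $\delta^{2/3}$ in (\ref{eq:cns}), with $\sigma$ either known or estimated. It also follows that Bonferroni intervals for $N$ parameters require only $\delta\sqrt{\log N}\to0$ of the learners. The general theory of Belloni et al.\ (2018) asks for score errors of order $o(1/\log N)$.
\item For local functionals we obtain the same conclusions with \emph{neither} nuisance function sparse, and with no eigenvalue condition (Theorem~\ref{thm:dense}). The $\ell_1$ norms may grow as a power of $1/h$.
\item We show that no estimator improves on the resulting dependence on the $\ell_1$ norm, the dictionary size, and the bandwidth (Theorem~\ref{thm:lower}). The lower bound is for large dictionaries, and it leaves a logarithmic gap at one critical smoothness.
\item The number of folds is fixed. Points 1 and 2 need nothing beyond the assumptions of CNS. Point 3 uses a new learner and further primitive conditions, chiefly H\"older continuity in the localizing variable with some positive exponent. It has no analog for global functionals.
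\end{enumerate}

Section~\ref{sec:overview} describes the setting and previews the arguments. Section~\ref{sec:main} gives the main result, and Section~\ref{sec:dense} treats dense models. Appendix~\ref{sec:related} discusses earlier work and the sources of our techniques. Appendix~\ref{sec:prelim} collects standard tools. The remaining appendices contain the proofs.

\section{Overview of target functionals, estimation, and inference}\label{sec:overview}

\subsection{Target functionals}

We observe i.i.d.\ copies $W_1,\dots,W_n$ of a random element $W$ with law $P$, which contains an outcome $Y$ and regressors $X$. The target is $\theta_0=\Ep m(W,\gamma_0)$, where $\gamma\mapsto m(w,\gamma)$ is linear. A Riesz representer $\alpha_0$ satisfies $\Ep m(W,\gamma)=\Ep\alpha_0(X)\gamma(X)$ for all $\gamma$ under consideration. The orthogonal score is
\[
\psi(W;\gamma,\alpha)=m(W,\gamma)+\alpha(X)(Y-\gamma(X))-\theta_0,\qquad \psi_0=\psi(\cdot\,;\gamma_0,\alpha_0).
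\]
Put $\sigma=\|\psi_0\|_{P,2}\in(0,\infty)$ and $\kappa=\|\psi_0\|_{P,3}\in(0,\infty]$. In Section~\ref{sec:main} we use only that $\Ep\psi_0(W)=0$. There, as in CNS, $\gamma_0$ and $\alpha_0$ may be best linear approximations in a misspecified model. In Section~\ref{sec:dense}, $\gamma_0(x)=\Ep[Y\mid X=x]$.

\begin{definition}[Local functional]\label{def:local}
Let $X=(D,Z)$ with $D\in\mathbb R^q$, fix $d_0$, and write $\N_r=\{d:\|d-d_0\|_\infty\le r\}$. Let $\gamma\mapsto m_0(w,\gamma)$ be linear with representer $\omega_0$, and let $\ell_h$ be a known weight supported on $\N_h$. The local functional and its representer are given by
\[
m(W,\gamma)=m_0(W,\ell_h\gamma),\qquad \alpha_0(X)=\ell_h(D)\omega_0(X).
\]
\end{definition}

\begin{example}[Conditional average treatment effect]\label{ex:cate}
Let $Z=(A,V)$ with a binary treatment $A$, and let $m_0(W,\gamma)=\gamma(D,1,V)-\gamma(D,0,V)$. If $\ell_h$ is a kernel with $\Ep\ell_h(D)=1$ and treatment is unconfounded, then $\theta_0$ is the average effect among units with $D$ near $d_0$.
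\end{example}

\begin{example}[Dose response]\label{ex:dose}
Let $D$ be a continuous treatment and $m_0(W,\gamma)=\int_{\N_1}\gamma(d,Z)\,\mathrm dd$. If $\ell_h$ integrates to one and treatment is unconfounded, then $\theta_0$ is the mean potential outcome at doses near $d_0$. Here $\omega_0$ is the reciprocal of the conditional density of $D$ on $\N_1$.
\end{example}

\subsection{The estimator and its $t$-statistic}

\begin{definition}[DML]
Let $K\ge2$ and $n\ge 2K$. Independently of the data, split $\{1,\dots,n\}$ into folds $I_1,\dots,I_K$ of size $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$. Let $(\hat\gamma_k,\hat\alpha_k)$ be computed from the observations outside $I_k$. For $i\in I_k$ put $\hat\psi_i=\psi(W_i;\hat\gamma_k,\hat\alpha_k)$, and define
\[
\hat\theta=\theta_0+\frac1n\sum_{i=1}^n\hat\psi_i,\qquad \hat\sigma^2=\frac1n\sum_{i=1}^n(\hat\psi_i+\theta_0-\hat\theta)^2,\qquad T=\frac{\sqrt n(\hat\theta-\theta_0)}{\hat\sigma}.
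\]
The oracle statistic $\bar T$ is defined in the same way from $\psi_0(W_i)$.
\end{definition}

The unknown $\theta_0$ cancels from $\hat\theta$ and $\hat\sigma$, which are the estimators of CNS. We set $0/0=0$ and $x/0=\pm\infty$ according to the sign of $x\neq0$.

\subsection{Informal preview}

The usual argument shows separately that $\hat\theta$ is close to an oracle estimator and that $\hat\sigma$ is close to $\sigma$. A score error of size $\delta$ can change the standard deviation by the factor $1+\delta$, and this changes a tail probability at $t$ by about $e^{t^2\delta}$. Such an argument therefore stops at $t\approx\delta^{-1/2}$. We show that this effect cancels between the numerator and the denominator of $T$, although each fold is scored by learners that depend arbitrarily on the other folds. The approximation then extends to $t=o(1/\delta)$.

In a dense model, an $\ell_1$ learner has mean square error of order $\sqrt{\log p/n}$. Fitted on the $nh^q$ observations near $d_0$, it has local mean square error $\sqrt{\log p/(nh^q)}$. The resulting bound on the bias of DML exceeds the standard error $(nh^q)^{-1/2}$ at every bandwidth. Our learner instead fits the function on a fixed neighborhood, and fits only its \emph{oscillation} in $d$ on each smaller dyadic neighborhood. Oscillations are small, so they are cheap to learn. For a Lipschitz dictionary and $q=1$, the local mean square error is then of the same order as the global one.

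\section{Properties of DML: Main result}\label{sec:main}

Let $f_k=\psi(\cdot\,;\hat\gamma_k,\hat\alpha_k)-\psi_0$ be the score error on fold $k$. The quantities $Pf_k$ and $\|f_k\|_{P,2}$ integrate over a new observation, holding the learners fixed.

\begin{itemize}
\item[R$^*(\delta)$] \textit{On an event $\mathcal E$ of probability at least $1-\varepsilon$,}
\begin{equation}\label{eq:R}
\sqrt n\,|Pf_k|+\|f_k\|_{P,2}\le\sigma\delta,\qquad k=1,\dots,K.
\end{equation}
\end{itemize}

Condition R$(\delta)$ of CNS implies R$^*((3+\sqrt K)\delta)$. Indeed, in their notation it bounds the standard deviation of $f_k$ by $\mu r_1(1+\sigma)+2\mu\sigma r_2\le2\sigma\delta$, and it gives $\sqrt{n/K}\,|Pf_k|\le\sqrt{n/K}\,\sigma r_3\le\sigma\delta$.

For $t\ge0$ write $\bar t=t\vee1$ and $\bar\Phi=1-\Phi$, and define
\[
\tau(t)=n\Ep[\xi^2\wedge|\xi|^3],\quad \xi=\frac{\bar t\,\psi_0(W)}{\sigma\sqrt n},\qquad\text{so that}\qquad \tau(t)\le\frac{\bar t^{\,3}(\kappa/\sigma)^3}{\sqrt n}.
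\]

\begin{theorem}[Gaussian approximation and adaptivity in relative error]\label{thm:main}
Suppose R$^*(\delta)$ holds. There is a random variable $T^\circ$ that equals $T$ on $\mathcal E$, and there are constants $c,C>0$ depending only on $K$, with the following property. For every $t\ge0$ such that $\tau(t)+\bar t\delta\le c$,
\begin{align}
\left|\frac{\Pr(T^\circ>t)}{\bar\Phi(t)}-1\right|&\le C\{\tau(t)+\bar t\delta\},\label{eq:rel}\\
\frac{\Pr(\{T^\circ>t\}\,\triangle\,\{\bar T>t\})}{\bar\Phi(t)}&\le C\{\tau(t)+\bar t\delta\},\label{eq:adapt}
\end{align}
where $\triangle$ denotes symmetric difference. The same bounds hold for $(-T^\circ,-\bar T)$.
\end{theorem}

When $\delta=0$, (\ref{eq:rel}) is the self-normalized moderate deviation bound of Jing, Shao, and Wang (2003) for i.i.d.\ variables, in the range where its error is small. Inequality (\ref{eq:adapt}) says that disagreement between the DML test and the oracle test is rare even relative to a very small significance level. We state the theorem for $T^\circ$ so that $\varepsilon$ is paid only once when many statistics share the event $\mathcal E$.

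To compare with (\ref{eq:cns}), define for any estimator $\check\theta$ and scale estimator $\check\sigma\ge0$
\[
\mathsf{err}_P(\check\theta,\check\sigma)=\sup_t\big|\Pr(\sqrt n(\check\theta-\theta_0)/\check\sigma\le t)-\Phi(t)\big|+\Pr(\check\sigma>2\sigma).
\]
The second term excludes procedures that become Gaussian by adding a large independent noise.

\begin{corollary}[Error linear in $\delta$]\label{cor:BE}
Under R$^*(\delta)$, with $C$ depending only on $K$,
\[
\mathsf{err}_P(\hat\theta,\hat\sigma)\ \vee\ \sup_t\big|\Pr(\sqrt n(\hat\theta-\theta_0)/\sigma\le t)-\Phi(t)\big|\le C\left\{\frac{(\kappa/\sigma)^3}{\sqrt n}+\delta\right\}+2\varepsilon.
\]
\end{corollary}

\begin{corollary}[Simultaneous intervals]\label{cor:sim}
Suppose $N$ parameters $\theta_{0j}$ satisfy R$^*(\delta)$ on a common event $\mathcal E$, each with its own $(\sigma_j,\kappa_j)$. For $\mathsf a\in(0,1)$ let $t=\bar\Phi^{-1}(\mathsf a/(2N))$ and $\pi_N=\bar t^{\,3}\max_j(\kappa_j/\sigma_j)^3/\sqrt n+\bar t\delta$. If $\pi_N\le c$, then
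\[
\Pr\big(|\hat\theta_j-\theta_{0j}|\le t\hat\sigma_j/\sqrt n\ \text{ for all }j\le N\big)\ge1-\mathsf a(1+C\pi_N)-\varepsilon .
\]
\end{corollary}

\begin{remark}[Ultimate and perfectly localized targets]\label{rem:target}
Suppose $\sqrt n|\theta'-\theta_0|\le\sigma\delta'$. Centering $T$ at $\theta'$ adds a constant to each $f_k$, and the proofs use nothing about $f_k$ except cross-fitting and (\ref{eq:R}). All the results therefore hold for $\theta'$, with $\delta+2\delta'$ in place of $\delta$. This covers the approximation bias and the localization bias considered by CNS.
\end{remark}

\begin{remark}[Sharpness, and the role of studentization]
Let $Y\sim N(0,1)$, let $X$ be constant, and let $m(W,\gamma)=\gamma$. Take the deterministic learners $\hat\gamma=u$ and $\hat\alpha=1+v$. The estimated score is $(1+v)Y-uv$.

If $v=-u$ and $n^{-1/2}\le u\le n^{-1/4}$, then $\delta\asymp\sqrt n u^2$, and $T\sqrt{1-1/n}$ has a noncentral $t$ law with noncentrality of order $\delta$. A shift of this size changes the log tail probability by an amount of order $\bar t\delta$. Hence neither the term $\bar t\delta$ nor the range $t=o(1/\delta)$ can be improved.

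If $u=0$ and $v=\delta$, then $\sqrt n(\hat\theta-\theta_0)/\sigma\sim N(0,(1+\delta)^2)$, and its tail ratio diverges when $t^2\delta\to\infty$. So Theorem~\ref{thm:main} would be false with the true $\sigma$ in place of $\hat\sigma$.
\end{remark}

\section{Estimation and inference for local functionals in dense models}\label{sec:dense}

\subsection{The dense model}

Consider Definition~\ref{def:local} with $h\le1/2$. Fix $a\in(0,1]$ and $\Lambda\ge1$. For a function $g$ on $\N_1\times\mathcal Z$, where $\mathcal Z$ is the range of $Z$, let
\[
\|g\|_a=\sup_{d,z}|g(d,z)|\ \vee\ \sup_{d\ne d',z}\frac{|g(d,z)-g(d',z)|}{\|d-d'\|_\infty^a}.
\]
This norm imposes no smoothness in $z$. Let $b=(b_j)_{j=1}^p$ be a dictionary, let $\mathcal T=\{\beta\in\mathbb R^p:\|b'\beta\|_a\le\Lambda\}$, and let $B\ge1$.

\begin{itemize}
\item[LD$(B)$] \textit{(a) On $\N_1$, the law of $D$ given $Z=z$ has a density $f(d\mid z)\ge1/\Lambda$ with $\|f\|_a\le\Lambda$. Also $\Ep[e^{|Y|/\Lambda}\mid X]\le2$.}

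\textit{(b) For all bounded measurable $g$ vanishing outside $\N_1\times\mathcal Z$,}
\[
|m_0(W,g)|\le\Lambda\sup|g|,\quad \|m_0(W,g)\|_{P,2}\le\Lambda\|g\|_{P,2},\quad \Ep m_0(W,g)=\Ep\,\omega_0(X)g(X).
\]
\textit{Also $|\ell_h|\le\Lambda h^{-q}$ and $\sigma^2\ge h^{-q}/\Lambda$.}

\textit{(c) $\max_j\|b_j\|_a\le1$, and there are $\beta_0,\rho_0\in\mathcal T$ with $\|\beta_0\|_1\vee\|\rho_0\|_1\le B$ and}
\[
|\gamma_0-b'\beta_0|\vee|\omega_0-b'\rho_0|\le\Lambda\sqrt{\log(pn)/n}\quad\text{on }\N_1\times\mathcal Z.
\]
\end{itemize}

After enlarging $\Lambda$, the conditions on $m_0$ hold in Example~\ref{ex:cate} if the propensity score is bounded away from zero and one, and in Example~\ref{ex:dose} by (a). They do not cover derivatives with respect to components of $Z$. Nothing is assumed about the Gram matrix of $b$, or about the number or decay of the nonzero coefficients. For instance, with an orthonormal dictionary, $\beta_0$ and $\rho_0$ may each spread unit $\ell_1$ mass evenly over $\sqrt{n/\log p}$ coordinates. Both effective dimensions in the sense of CNS are then at least of order $\sqrt{n/\log p}$, and their Corollary~4.4 does not apply.

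\subsection{Estimators}

Let $\mathcal R=\{2^{-i}:i\ge0,\ 2^{-i}\ge2h\}$. For a function $u$, let $\bar u_r(z)$ be the Lebesgue average of $u(\cdot,z)$ over $\N_r$. We use the following $p$-vectors of test functions, which we call blocks:
\[
g^0(d,z)=1(d\in\N_1)\,b(d,z),\qquad g^r(d,z)=1(d\in\N_r)\,\frac{b(d,z)-\bar b_r(z)}{(2r)^a},\quad r\in\mathcal R.
\]
The block $g^0$ has radius $1$, and $g^r$ has radius $r$. All entries are known functions bounded by one. For $\varepsilon\in(0,1)$ put $\lo=\log(pn/\varepsilon)$ and $\lambda=c_\lambda\sqrt{\lo/n}$.

\begin{definition}[Multiscale Dantzig selector]
Let $\hat\beta_k$ and $\hat\rho_k$ minimize the $\ell_1$ norm over $\mathcal T$ subject to, respectively,
\[
\big\|\mathbb E_{I_k^c}[(Y-b(X)'\beta)g(X)]\big\|_\infty\le\lambda r^{q/2},\qquad
\big\|\mathbb E_{I_k^c}[m_0(W,g)-(b(X)'\rho) g(X)]\big\|_\infty\le\lambda r^{q/2},
\]
for every block $g$, where $r$ is its radius and $\mathbb E_{I}$ is the sample average over $I$. An infeasible program returns zero. Set $\hat\gamma_k=b'\hat\beta_k$, $\hat\omega_k=b'\hat\rho_k$, and $\hat\alpha_k=\ell_h\hat\omega_k$.
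\end{definition}

These programs are convex. They use neither $B$ nor a formula for the representer. If $B\le\Lambda$, the results below remain true without the constraint $\mathcal T$, because $\|b'\beta\|_a\le\|\beta\|_1$. The programs are then linear, with $O(p\log(1/h))$ constraints.

\subsection{Properties of the estimators}

Define
\[
\delta_h=B\sqrt{\lo}\times\begin{cases}h^{q/2},&a>q/2,\\ h^{q/2}\log^2(e/h),&a=q/2,\\ h^a,&a<q/2.\end{cases}
\]
In this subsection $c_\lambda$ is any number above a threshold that depends only on $(q,a,\Lambda,K)$, and the constants $c,C$ depend only on $(q,a,\Lambda,K,c_\lambda)$.

\begin{theorem}[Local prediction error]\label{thm:rate}
Suppose LD$(B)$ holds and $nh^q\ge\lo$. With probability at least $1-\varepsilon$, for all $k$,
\[
\int\{(\hat\gamma_k-\gamma_0)^2+(\hat\omega_k-\omega_0)^2\}\,\mathrm dP(\cdot\mid D\in\N_h)\le\frac{C\delta_h}{\sqrt{nh^q}}.
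\]
\end{theorem}

For $a>q/2$ the bound is $CB\sqrt{\lo/n}$, which does not depend on the bandwidth.

\begin{theorem}[Gaussian inference without sparsity]\label{thm:dense}
Under the conditions of Theorem~\ref{thm:rate}, R$^*(\delta)$ holds with $\delta=C\{\delta_h+(nh^q)^{-1/2}\}$, and $(\kappa/\sigma)^3\le Ch^{-q/2}$. Consequently the left sides of (\ref{eq:rel}) and (\ref{eq:adapt}) are at most
\[
C\{\bar t^{\,3}(nh^q)^{-1/2}+\bar t\,\delta_h\}
\]
whenever the quantity in braces is at most $c$, and
\[
\mathsf{err}_P(\hat\theta,\hat\sigma)\le C\{(nh^q)^{-1/2}+\delta_h\}+2\varepsilon .
\]
\end{theorem}

Take $\varepsilon=1/n$. If $B$ is bounded, $p$ is polynomial in $n$, and $h=n^{-\nu}$ with $0<\nu<1/q$, then the error tends to zero for every $a>0$, uniformly over LD$(B)$. If $q=1$ and $a>1/2$, then $\sigma^2\asymp1/h$ and the requirement $\delta_h\to0$ reads
\[
B^2\log(pn)=o(\sigma^2).
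\]
Thus a more sharply localized functional tolerates denser nuisance functions.

\subsection{Sharpness}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Lambda\ge3\cdot2^q$. Put $\varrho=1$ if $a\ge q/2$ and $\varrho=h^{q+2a}$ otherwise. There are $c_1,c_2,n_0>0$, depending only on $(q,a)$, with the following property. Suppose
\[
n\ge n_0,\quad p\ge n^5,\quad n^{-1/q}\le h\le1/2,\quad B\ge4,\quad B^2\log^3p\le c_1n\varrho .
\]
Then there are a dictionary, a local functional, and a finite family $\mathcal P$ of laws satisfying LD$(B)$ such that every pair $(\check\theta,\check\sigma)$ obeys
\[
\max_{P\in\mathcal P}\mathsf{err}_P(\check\theta,\check\sigma)\ge c_2\min\big\{1,\ B\sqrt{\log p}\;h^{a\wedge(q/2)}\big\}.
\]
\end{theorem}

The functional in the proof is the local mean of a potential outcome. For $a\ne q/2$ and $\varepsilon=1/n$, the lower bound is of order $\delta_h\wedge1$. In this range Theorem~\ref{thm:dense} is therefore rate optimal whenever $\delta_h$ dominates the Berry--Esseen term $(nh^q)^{-1/2}$. The linear dependence on $\delta$ in Section~\ref{sec:main} is needed for this match. Taking $h=1/2$ shows that $\ell_1$ bounds alone do not suffice for a regular functional.

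\appendix

\section{Related Work}\label{sec:related}

\subsection{Gaussian Approximation for DML}

The asymptotic theory of DML is due to Chernozhukov et al.\ (2018). Chernozhukov, Newey, and Singh (2023) extend (\ref{eq:cns}) to general learners. In their sharper bound the bias enters linearly, but the root mean square score error still enters with exponent $2/3$. Quintas-Mart\'inez (2022) treats many parameters under envelope conditions. Qiu (2025) bounds the coverage error of Wald intervals in randomized trials. These are bounds on absolute error.

The closest work on tails is Belloni et al.\ (2018), who develop moderate deviations and multiple testing for approximate means. Their Condition~A asks, uniformly over $N$ parameters, that the linearization errors be $o(1/\sqrt{\log(Nn)})$ and that the empirical root mean square score errors be $o(1/\log(Nn))$. Their framework does not require cross-fitting. With cross-fitting, Corollary~\ref{cor:sim} needs only population score errors of order $o(1/\sqrt{\log N})$, together with the bias bound in (\ref{eq:R}). It needs no uniform control of the empirical errors. Shao and Zhou (2016) prove a Cram\'er-type theorem for general studentized statistics. Their bound involves the effect of leaving out one observation, which we do not assume to be small.

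Our proof borrows the change of measure of Shao (1999) and Jing, Shao, and Wang (2003), and the removal of large summands by the Cauchy--Schwarz inequality from Shao (1997). Reserving some observations to smooth the distribution is a device from Berry--Esseen theory for $U$-statistics; see Callaert and Janssen (1978). What we add is the treatment of cross-fitted errors, in particular the cancellation (\ref{eq:cancel}).

\subsection{Local Functionals and Dense Models}

Su, Ura, and Zhang (2019), Semenova and Chernozhukov (2021), Fan et al.\ (2022), and Kennedy (2023) study local or conditional effects under rate conditions on the learners. Where these conditions are verified for high-dimensional linear models, sparsity is used. Kennedy et al.\ (2024) give minimax rates for conditional effects when the nuisance functions are smooth in all covariates. For global functionals, Bradic, Wager, and Zhu (2019) and Liu, Wang, and Wang (2023) allow one nuisance function to be far from sparse, and Bradic et al.\ (2019) show that one of them must be sufficiently sparse. We know of no earlier result giving oracle inference on a local functional at a fixed point, uniformly over two $\ell_1$ balls with $p\gg n$.

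Our learner adds constraints to the generalized Dantzig selector of CNS, which builds on Cand\`es and Tao (2007). Multiscale constraints have a long history in nonparametric regression, surveyed by Haltmeier, Li, and Munk (2022). The dyadic recursion in the proof of Theorem~\ref{thm:rate} is modeled on Campanato's iteration in elliptic regularity theory. The lower bound combines a sparse mixture, as in Cai and Guo (2017) and Bradic et al.\ (2019), with the missing data parametrization of Robins et al.\ (2009).

\section{Notation and preliminaries}\label{sec:prelim}

We write $x\lesssim y$ for $x\le Cy$ and $x=O(y)$ for $|x|\le Cy$. The constant depends only on the quantities named in the statement being proved. An unmarked $\|\cdot\|$ is the Euclidean norm. We use the following standard results, whose constants are absolute.

\textbf{Berry--Esseen inequality.} Let $S$ be a sum of independent variables with $\Var S=v^2$, whose centered absolute third moments sum to $\mu_3$. Then $\sup_x|\Pr(S-\Ep S\le vx)-\Phi(x)|\le\mu_3/v^3$. In particular, $S$ lies in a given interval of length $l$ with probability at most $l/v+2\mu_3/v^3$.

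\textbf{Bernstein's inequality.} If $\Ep|f(W)|^j\le j!\,v^2U^{j-2}$ for all $j\ge2$, then $|(\mathbb E_I-P)f|\lesssim v\sqrt{x/|I|}+Ux/|I|$ with probability at least $1-2e^{-x}$. The expected maximum of $p$ such deviations obeys the same bound with $x=\log(2p)$.

\textbf{Symmetrization and contraction} (Ledoux and Talagrand, 1991, Lemma~6.3 and Theorem~4.12). Let $\epsilon_i$ be independent random signs. If $\varphi(0)=0$ and $\varphi$ is $L$-Lipschitz on an interval containing $0$ and the ranges of all $f\in\mathcal F$, then $\Ep\sup_{\mathcal F}|(\mathbb E_I-P)\varphi(f)|\le4L\,\Ep\sup_{\mathcal F}|\mathbb E_I[\epsilon f]|$.

\textbf{Talagrand's inequality} (Bousquet, 2002). Let $\mathcal F$ be separable, with $|f|\le U$ and $Pf^2\le v^2$ for all $f\in\mathcal F$. Let $S=\sup_{\mathcal F}|(\mathbb E_I-P)f|$. Then $S\lesssim\Ep S+v\sqrt{x/|I|}+Ux/|I|$ with probability at least $1-e^{-x}$.

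\begin{lemma}[Small sums of bounded variables]\label{lem:small}
Let $S=\sum_i\chi_i$, where the $\chi_i$ are independent, $|\chi_i|\le3$, $|\Ep S|\le s$, and $\sum_i\Ep\chi_i^2\le s^2$, with $s\le s_0$. For each $A>0$ there is $C=C(A,s_0)$ such that
\[
\Ep e^{A|S|}\le C,\qquad \Ep|S|e^{A|S|}\le Cs,\qquad \Ep S^2e^{A|S|}\le Cs^2 .
\]
\end{lemma}

\begin{proof}
For fixed $u$ we have $\Ep e^{u\chi_i}\le1+u\Ep\chi_i+C\Ep\chi_i^2$, so $\Ep e^{uS}\le\exp(u\Ep S+Cs^2)$. Hence $\Ep\cosh(uS)\le\cosh(us)e^{Cs^2}\le1+Cs^2$. This gives the first bound. The third follows from $x^2e^{A|x|}\le C\{\cosh((A+1)x)-1\}$. The second follows from the other two by Cauchy--Schwarz.
\end{proof}

\section{Proofs for Section 3}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $f_k^\circ=f_k$ if the $k$th inequality in (\ref{eq:R}) holds, and let $f^\circ_k=0$ otherwise. Then $f_k^\circ$ does not depend on the observations in $I_k$, and it always satisfies (\ref{eq:R}). Let $T^\circ$ be the $t$-statistic computed from the scores $\psi_0+f_k^\circ$. It equals $T$ on $\mathcal E$. From now on we condition on the partition and on any auxiliary randomness of the learners.

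Fix $t$, and write $\tau=\tau(t)$ and $\eta=\bar t\delta$. We assume $\tau+\eta\le c$, where $c\le1/8$ is small. For $i\in I_k$ put
\[
\xi_i=\frac{\bar t\,\psi_0(W_i)}{\sigma\sqrt n},\qquad e_i=\frac{\bar t\,f_k^\circ(W_i)}{\sigma\sqrt n},\qquad x_i=\xi_i+e_i .
\]
Let $\Ep_k$ denote expectation given the observations outside $I_k$. Then $n|\Ep_ke_i|\le\eta$ and $n\Ep_ke_i^2\le\eta^2$. Set $\zeta=t(1+t^2/n)^{-1/2}$ and $\vartheta=\zeta/\bar t\in[0,1]$. Since $T^\circ=\sum x_i/\{\|x\|^2-(\sum x_i)^2/n\}^{1/2}$,
\[
\mathcal A:=\{T^\circ>t\}=\Big\{\sum_ix_i>\zeta\|x\|\Big\}.
\]

\textbf{Step 1: Truncation.} Define
\[
\bar\xi_i=\xi_i1(|\xi_i|\le1),\quad \iota_i=1(|\xi_i|\vee|e_i|>1),\quad \bar x_i=(1-\iota_i)x_i,\quad \bar e_i=\bar x_i-\bar\xi_i .
\]
Because $\Ep\xi_i=0$ and $n\Ep\xi_i^2=\bar t^{\,2}$,
\begin{equation}\label{eq:mom}
n|\Ep\bar\xi_i|\ \vee\ |n\Ep\bar\xi_i^2-\bar t^{\,2}|\ \vee\ n\Ep|\bar\xi_i|^3\ \vee\ n\Pr(|\xi_i|>1)\le\tau .
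\end{equation}
By Jensen's inequality $\tau\ge n(\bar t^{\,2}/2n)^{3/2}$, that is,
\begin{equation}\label{eq:tn}
\bar t^{\,6}/n\le8\tau^2\le\tau .
\end{equation}
We have $0\le t-\zeta\le t^3/(2n)$, and the Gaussian hazard rate at $x\ge0$ is at most $1+x$. Therefore
\begin{equation}\label{eq:mills}
\bar\Phi(\zeta)=\bar\Phi(t)(1+O(\tau)),\qquad e^{-\zeta^2/2}/\bar t\lesssim\bar\Phi(\zeta),\qquad e^{-\zeta^2}\lesssim\bar\Phi(\zeta).
\end{equation}
By (\ref{eq:tn}), $\vartheta\ge1/2$ whenever $t\ge1$.

The variable $\bar e_i$ equals $e_i$ if $\iota_i=0$. It equals $0$ if $|\xi_i|>1$, and it equals $-\xi_i$ if $|\xi_i|\le1<|e_i|$. Thus $|\bar e_i|\le|e_i|\wedge1$ and $|\bar e_i-e_i|\le2|e_i|\iota_i$. By the Chebyshev and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:emom}
n\Ep_k\iota_i\le\tau+\eta^2,\qquad n\Ep_k\bar e_i^2\le\eta^2,\qquad n|\Ep_k\bar e_i|\le\eta+2\eta\sqrt{\tau+\eta^2}\le3\eta .
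\end{equation}

\textbf{Step 2: Comparison with an independent sum.} Define
\[
y_i=\bar\xi_i-\tfrac12\vartheta\bar\xi_i^2,\qquad r_i=\bar e_i(1-\vartheta\bar\xi_i)-\tfrac12\vartheta\bar e_i^2,
\]
\[
H=\sum_iy_i-\tfrac12\vartheta\bar t^{\,2},\qquad R=\sum_ir_i,\qquad V=\|\bar x\|-\bar t,\qquad J=\sum_i\iota_i .
\]
The variable $H$ does not involve the learners. Expanding the squares gives
\begin{equation}\label{eq:id}
\sum_i\bar x_i-\zeta\|\bar x\|=H+R+\tfrac12\vartheta V^2 .
\end{equation}
Let $\Gamma=|R|+V^2+3J$. We claim that
\begin{equation}\label{eq:incl}
\mathcal A\,\triangle\,\{H>0\}\subset\{|H|\le\Gamma\}\cup\{H>0,J\ge1\}\cup\{J>\zeta^2\}.
\end{equation}
If $J=0$, then $x=\bar x$ and the claim follows from (\ref{eq:id}). The only other case to check is that $\mathcal A$ occurs, $H\le0$, and $1\le J\le\zeta^2$. Then $t\ge1$. The vectors $\bar x$ and $x-\bar x$ have disjoint supports, so two applications of Cauchy--Schwarz give
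\[
\sum_i\bar x_i>\zeta\|x\|-\sqrt J\,\|x-\bar x\|\ge\sqrt{\zeta^2-J}\,\|\bar x\|\ge(\zeta-J/\zeta)\|\bar x\| .
\]
Moreover $J\|\bar x\|/\zeta\le2J+\sqrt J|V|\le3J+V^2/2$. By (\ref{eq:id}), $H>-\Gamma$. This proves (\ref{eq:incl}).

Split each fold into two halves, which we call siblings. This gives $2K$ index sets $B_j$, each of size at least $n/(4K)$. Put
\[
R_j=\sum_{i\in B_j}r_i,\qquad S_j=\sum_{i\in B_j}\bar e_i^2,\qquad J_j=\sum_{i\in B_j}\iota_i,\qquad U_j=\sum_{i\in B_j}(\bar\xi_i^2-\bar t^{\,2}/n).
\]
With $U=\sum_jU_j=\|\bar\xi\|^2-\bar t^{\,2}$, and because $\bar t\ge1$,
\[
V^2\le2(\|\bar\xi\|-\bar t)^2+2\|\bar e\|^2\le2(|U|\wedge U^2)+2\sum_jS_j .
\]
Let $A=20K^2$, and let $\Xi$ be the collection of the $8K$ variables
\[
A|R_j|,\quad AS_j,\quad AJ_j,\quad A(|U_j|\wedge U_j^2),\qquad j=1,\dots,2K .
\]
Then $\Gamma\le\max_{\chi\in\Xi}\chi$. \emph{A variable with index $j$ does not depend on the observations in the sibling of $B_j$}, because the learners used on $B_j$ are trained outside the whole fold.

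\textbf{Step 3: Change of measure.} Let $M=\Ep e^{\vartheta y_1}$. Let $\mathrm Q$ be the law under which the $W_i$ are i.i.d.\ with density $e^{\vartheta y_i}/M$ relative to $P$. This density is bounded by $e^2$. For $|u|\le1$ we have $e^{u-u^2/2}=1+u+O(|u|^3)$. Hence
\begin{equation}\label{eq:exp}
e^{\vartheta y_i}=1+\vartheta\bar\xi_i+O(|\bar\xi_i|^3).
\end{equation}
By (\ref{eq:mom}), $M=1+O(\tau/n)$. For any event $\mathcal B$, therefore,
\begin{equation}\label{eq:tilt}
\Pr(\mathcal B)=M^ne^{-\zeta^2/2}\,\Ep_{\mathrm Q}[e^{-\vartheta H}1_{\mathcal B}],\qquad M^n=1+O(\tau).
\end{equation}
From (\ref{eq:mom}), (\ref{eq:tn}), and (\ref{eq:exp}),
\[
n\Ep_{\mathrm Q}y_i=\tfrac12\vartheta\bar t^{\,2}+O(\tau),\quad n\Ep_{\mathrm Q}y_i^2=\bar t^{\,2}+O(\tau),\quad n\Ep_{\mathrm Q}\bar\xi_i^2=\bar t^{\,2}+O(\tau),\quad n\Ep_{\mathrm Q}|y_i|^3\lesssim\tau .
\]
Using (\ref{eq:tn}) again, $\Ep_{\mathrm Q}H=O(\tau)$ and $\Var_{\mathrm Q}H=\bar t^{\,2}+O(\tau)$. The variance is at least $\bar t^{\,2}/2$ if $c$ is small. The Berry--Esseen inequality now yields $\sup_u|\mathrm Q(H\le\bar tu)-\Phi(u)|\lesssim\tau/\bar t$. The function $u\mapsto e^{-\zeta u}1(u>0)$ has total variation at most $2$, and its Gaussian mean is $e^{\zeta^2/2}\bar\Phi(\zeta)$. So (\ref{eq:tilt}) and (\ref{eq:mills}) give
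\begin{equation}\label{eq:H}
\Pr(H>0)=M^n\{\bar\Phi(\zeta)+O(\tau e^{-\zeta^2/2}/\bar t)\}=\bar\Phi(t)(1+O(\tau)).
\end{equation}

Let $\mathcal G_j$ be the $\sigma$-field generated by all observations outside the sibling of $B_j$. Under $\mathrm Q$, the sum of $y_i$ over that sibling is independent of $\mathcal G_j$ and has variance at least $\bar t^{\,2}/(8K)$. By the Berry--Esseen inequality, every interval $\mathcal I$ with $\mathcal G_j$-measurable endpoints and length $l$ satisfies
\begin{equation}\label{eq:anti}
\mathrm Q(H\in\mathcal I\mid\mathcal G_j)\lesssim(l+\tau)/\bar t .
\end{equation}

\textbf{Step 4: The remainders under $\mathrm Q$.} Let $B_j\subset I_k$, and let $\Ep_{\mathrm Q,k}$ denote expectation under $\mathrm Q$ given the observations outside $I_k$. By (\ref{eq:exp}), $(1-\vartheta\bar\xi_i)e^{\vartheta y_i}=1+O(\bar\xi_i^2)$. Thus the factor contributed by studentization cancels the linear term of the density. By (\ref{eq:mom}), (\ref{eq:emom}), and Cauchy--Schwarz,
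\begin{equation}\label{eq:cancel}
n|\Ep_{\mathrm Q,k}r_i|\lesssim n|\Ep_k\bar e_i|+n\Ep_k|\bar e_i|\bar\xi_i^2+n\Ep_k\bar e_i^2\le3\eta+\eta\sqrt\tau+\eta^2\lesssim\eta .
\end{equation}
Also $|r_i|\le\frac52|\bar e_i|\le\frac52$, so $n\Ep_{\mathrm Q,k}r_i^2\lesssim\eta^2$.

We apply Lemma~\ref{lem:small} conditionally on the observations outside $I_k$. It applies to $R_j$ and to $S_j$ with $s=C\eta$. It applies to $J_j$ with $s=C\sqrt{\tau+\eta^2}$, and $J_j\le J_j^2$. It applies to $U_j$ with $s=C\sqrt\tau$, because $\Ep_{\mathrm Q}U_j=O(\tau)$ and the second moments of its terms sum to $O(\tau+\bar t^{\,4}/n)=O(\tau)$. We conclude that
\begin{equation}\label{eq:chi}
\Ep_{\mathrm Q}e^{\chi}\lesssim1,\qquad \Ep_{\mathrm Q}\chi e^{\chi}\lesssim\tau+\eta,\qquad\chi\in\Xi .
\end{equation}

\textbf{Step 5: Conclusion.} We bound the three events on the right of (\ref{eq:incl}). First, for $\chi\in\Xi$ with index $j$, condition on $\mathcal G_j$. By (\ref{eq:tilt}), (\ref{eq:anti}), and (\ref{eq:chi}),
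\[
\Pr(|H|\le\chi)\lesssim e^{-\zeta^2/2}\,\Ep_{\mathrm Q}[e^{\chi}1(|H|\le\chi)]\lesssim\frac{e^{-\zeta^2/2}}{\bar t}\,\Ep_{\mathrm Q}[e^\chi(\chi+\tau)]\lesssim\bar\Phi(t)(\tau+\eta).
\]
A union bound over $\Xi$ gives the same bound for $\Pr(|H|\le\Gamma)$.

Second, $\Ep_{\mathrm Q}[e^{-\vartheta H}1(H>0)\mid\mathcal G_j]\lesssim1/\bar t$. This is trivial for $t\le1$. For $t>1$ it follows from $\vartheta\ge1/2$ by summing (\ref{eq:anti}) over unit intervals. Hence
\[
\Pr(H>0,J\ge1)\lesssim\frac{e^{-\zeta^2/2}}{\bar t}\sum_j\mathrm Q(J_j\ge1)\lesssim\bar\Phi(t)(\tau+\eta^2).
\]

Third, if $J>\zeta^2$, then some $J_j$ satisfies $J_j\ge1$ and $2KJ_j>\zeta^2$. Lemma~\ref{lem:small}, now applied under $\Pr$, gives
\[
\Pr(J>\zeta^2)\le e^{-\zeta^2}\sum_j\Ep J_j^2e^{2KJ_j}\lesssim\bar\Phi(t)(\tau+\eta^2).
\]

Thus $\Pr(\mathcal A\triangle\{H>0\})\lesssim\bar\Phi(t)(\tau+\eta)$. Together with (\ref{eq:H}), this proves (\ref{eq:rel}). The argument also applies with all $e_i=0$. In that case $\mathcal A=\{\bar T>t\}$ and $H$ is unchanged, so (\ref{eq:adapt}) follows by the triangle inequality. Changing the sign of all scores gives the lower tail. \qed

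\subsection{Proofs of Corollaries~\ref{cor:BE} and~\ref{cor:sim}}

Let $\pi=(\kappa/\sigma)^3/\sqrt n+\delta$. We may assume $\pi\le c$, since otherwise Corollary~\ref{cor:BE} is trivial. Put $t_*=(c/\pi)^{1/3}\ge1$. For $0\le t\le t_*$, Theorem~\ref{thm:main} gives $|\Pr(T^\circ>t)-\bar\Phi(t)|\lesssim\pi\bar t^{\,3}\bar\Phi(t)\lesssim\pi$. For $t>t_*$, both probabilities are $O(\bar\Phi(t_*))=O(t_*^{-3})=O(\pi)$. The lower tail is handled in the same way. Since $\Phi$ is continuous, $\sup_t|\Pr(T\le t)-\Phi(t)|\le C\pi+\varepsilon$.

Now use the notation of the preceding proof with $\bar t=1$. On $\mathcal E$ we have $\hat\sigma/\sigma\le\|\xi\|+\|e\|$. Markov's inequality gives $\Pr(\|e\|>1/2)\le4\delta^2$. Truncation and Chebyshev's inequality give $\Pr(\|\xi\|>3/2)\le n\Pr(|\xi_1|>1)+n\Ep\bar\xi_1^4\le2\pi$. This proves the bound on $\mathsf{err}_P$.

For known $\sigma$, write $S=\sum_i\xi_i$ and $E_j=\sum_{i\in B_j}e_i$, so that $\Ep|E_j|\le2\delta$. On $\mathcal E$, $\sqrt n(\hat\theta-\theta_0)/\sigma=S+\sum_jE_j$. The events $\{S+\sum_jE_j\le t\}$ and $\{S\le t\}$ differ only if $|S-t|\le2K|E_j|$ for some $j$. Conditioning on $\mathcal G_j$ and using the Berry--Esseen inequality, each such event has probability $O(\Ep|E_j|+\pi)=O(\pi)$. The Berry--Esseen inequality for $S$ completes the proof of Corollary~\ref{cor:BE}.

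For Corollary~\ref{cor:sim}, the probability of noncoverage is at most $\Pr(\mathcal E^c)+\sum_{j\le N}\Pr(|T_j^\circ|>t)$. By (\ref{eq:rel}), this is at most $\varepsilon+2N\bar\Phi(t)(1+C\pi_N)$. \qed

\section{Proofs for Section 4}

\subsection{Proof of Theorem~\ref{thm:rate}}

Write $I=I_k^c$, so that $|I|\ge n/4$. There are $O(\log n)$ blocks. A block of radius $r$ is supported on a set of probability $O(r^q)$, and $nr^q\ge\lo$. In particular $\lo/n\le\sqrt{r^q\lo/n}$.

\textbf{Step 1: The true coefficients are feasible.} Let $g_j$ be an entry of a block of radius $r$. Consider the variables
\[
(Y-b'\beta_0)g_j\qquad\text{and}\qquad m_0(W,g_j)-(b'\rho_0)g_j .
\]
Their means are $P[(\gamma_0-b'\beta_0)g_j]$ and $P[(\omega_0-b'\rho_0)g_j]$, which are $O(r^q\sqrt{\lo/n})$. Both variables satisfy Bernstein's condition with $v^2\lesssim r^q$ and $U\lesssim1$, by (a), (b), and $\beta_0,\rho_0\in\mathcal T$. Apply Bernstein's inequality with $x=C\lo$, and take a union bound over entries, blocks, and folds. If $c_\lambda$ is large enough, then with probability at least $1-\varepsilon/2$ the vectors $\beta_0$ and $\rho_0$ are feasible in every fold.

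\textbf{Step 2: A uniform deviation bound.} Let $\mathcal U=\{\upsilon:\|\upsilon\|_1\le2B,\ \|b'\upsilon\|_a\le2\Lambda\}$. Fix a block $g$ of radius $r$. For $\upsilon\in\mathcal U$, the functions $F_1=1(d\in\N_r)b'\upsilon$ and $F_2=g'\upsilon$ are bounded by $2\Lambda$. Also $4F_1F_2=(F_1+F_2)^2-(F_1-F_2)^2$. By symmetrization, contraction, and Bernstein's inequality,
\[
\Ep\sup_{\mathcal U}|(\mathbb E_I-P)F_1F_2|\lesssim B\sum_{\pm}\Ep\big\|\mathbb E_I[\epsilon\{1(D\in\N_r)b\pm g\}]\big\|_\infty\lesssim B\sqrt{r^q\lo/n}.
\]
The product $F_1F_2$ is bounded and has second moment $O(r^q)$. Talagrand's inequality and a union bound show that, with probability at least $1-\varepsilon/2$, for all blocks and folds,
\[
\sup_{\mathcal U}|(\mathbb E_I-P)F_1F_2|\lesssim B\lambda r^{q/2}.
\]

Work on the intersection of the events of Steps 1 and 2. Let $\upsilon$ be either $\hat\beta_k-\beta_0$ or $\hat\rho_k-\rho_0$, and let $u=b'\upsilon$. The estimator lies in $\mathcal T$ and has $\ell_1$ norm at most $B$, so $\upsilon\in\mathcal U$. Subtracting the constraints at the two feasible points gives $\|\mathbb E_I[ug]\|_\infty\le2\lambda r^{q/2}$. Hence $|\mathbb E_I[u\,g'\upsilon]|\le4B\lambda r^{q/2}$, and so $|P[u\,g'\upsilon]|\lesssim B\lambda r^{q/2}$. Written out for each block, this says
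\begin{equation}\label{eq:pop}
P[1(D\in\N_1)u^2]\lesssim B\lambda,\qquad \big|P[1(D\in\N_r)\,u\,(u-\bar u_r)]\big|\lesssim B\lambda r^{a+q/2},\quad r\in\mathcal R .
\end{equation}

\textbf{Step 3: Recursion over scales.} Let $F_Z$ be the law of $Z$, and define
\[
\|F\|_{(r)}^2=\int(2r)^{-q}\int_{\N_r}F(d,z)^2\,\mathrm dd\ f(d_0\mid z)\,\mathrm dF_Z(z).
\]
Put $E(r)=\|u\|_{(r)}$ and $S(r)=\|u-\bar u_r\|_{(r)}$. In the corresponding inner product, $\bar u_r$ is orthogonal to $u-\bar u_r$. Thus $\|\bar u_r\|_{(r)}\le E(r)$, and the inner product of $u$ with $u-\bar u_r$ is $S(r)^2$. By (a), $|f(d\mid z)/f(d_0\mid z)-1|\le\Lambda^2r^a$ on $\N_r$. Therefore
\[
\big|(2r)^{-q}P[1(D\in\N_r)\,u\,(u-\bar u_r)]-S(r)^2\big|\le\Lambda^2r^aE(r)S(r).
\]
With (\ref{eq:pop}) this gives $S(r)^2\lesssim B\lambda r^{a-q/2}+r^aE(r)S(r)$, and hence
\[
S(r)\lesssim(B\lambda r^{a-q/2})^{1/2}+r^aE(r).
\]
The function $\bar u_r$ does not depend on $d$, so its norm is the same at every radius. Consequently
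\[
E(r/2)\le\|\bar u_r\|_{(r)}+\|u-\bar u_r\|_{(r/2)}\le E(r)+2^{q/2}S(r)\le(1+Cr^a)E(r)+C(B\lambda r^{a-q/2})^{1/2}.
\]
The product $\prod_{i\ge0}(1+C2^{-ia})$ is finite, and $E(1)^2\lesssim B\lambda$ by (\ref{eq:pop}). Let $\bar h=\frac12\min\mathcal R\in[h,2h)$. Iterating,
\[
E(\bar h)^2\lesssim B\lambda\Big(1+\sum_{r\in\mathcal R}r^{(a-q/2)/2}\Big)^2 .
\]
The squared factor is $O(1)$ if $a>q/2$, $O(\log^2(e/h))$ if $a=q/2$, and $O(h^{a-q/2})$ if $a<q/2$. In each case $E(\bar h)^2\lesssim\delta_h/\sqrt{nh^q}$. By (a), $\int u^2\,\mathrm dP(\cdot\mid D\in\N_h)\lesssim E(\bar h)^2$. Finally, the squared approximation errors in (c) are $O(\lo/n)$, and $\lo/n\lesssim B\lambda\lesssim\delta_h/\sqrt{nh^q}$. \qed

\subsection{Proof of Theorem~\ref{thm:dense}}

Let $\mathcal E$ be the event of Theorem~\ref{thm:rate}. Put $u=\hat\gamma_k-\gamma_0$, $v=\hat\omega_k-\omega_0$, and $s^2=\delta_h/\sqrt{nh^q}$. Then
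\[
f_k=m_0(W,\ell_hu)-\ell_h\hat\omega_ku+\ell_hv\,(Y-\gamma_0),\qquad Pf_k=-P[\ell_huv].
\]
We have $|\hat\omega_k|\le\Lambda$ on $\N_1\times\mathcal Z$, $\Var(Y\mid X)\lesssim1$, and $\Pr(D\in\N_h)\lesssim h^q$. On $\mathcal E$, therefore,
\[
|Pf_k|\lesssim s^2,\qquad\|f_k\|_{P,2}\lesssim\|\ell_hu\|_{P,2}+\|\ell_hv\|_{P,2}\lesssim h^{-q/2}s .
\]
Since $\sigma\gtrsim h^{-q/2}$, (\ref{eq:R}) holds with $\delta\lesssim\sqrt{nh^q}\,s^2+s\le2\delta_h+(nh^q)^{-1/2}$.

The functions $\gamma_0$ and $\omega_0$ are bounded by $2\Lambda$ on $\N_1\times\mathcal Z$. By (b), $m_0(W,\ell_h\gamma_0)$ is $O(h^{-q})$ and has second moment $O(h^{-q})$. Its third absolute moment is thus $O(h^{-2q})$. By (a), the same is true of the third absolute moment of $\ell_h\omega_0(Y-\gamma_0)$. Also $\theta_0=P[\ell_h\omega_0\gamma_0]=O(1)$. Hence $\kappa^3\lesssim h^{-2q}$ and $(\kappa/\sigma)^3\lesssim h^{-q/2}$. Now apply Theorem~\ref{thm:main} and Corollary~\ref{cor:BE}. \qed

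\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Step 1: The model.} Take $d_0=0$, and choose the integer $\nu$ with $2^\nu\le p<2^{\nu+1}$. Let $Z=(A,V)$ with $A\in\{0,1\}$ and $V\in\{-1,1\}^\nu$. Let $\mu$ be the uniform probability on $[-1,1]^q\times\{-1,1\}^\nu$. The products of nonempty sets of coordinates of $v$ form $2^\nu-1$ functions $\chi_j(v)$. They take the values $\pm1$, have mean zero, and are orthonormal.

Let $\phi(d)=1$ if $a\ge q/2$, and $\phi(d)=((2h)^a-\|d\|_\infty^a)_+$ otherwise. Then $\|\phi\|_a\le1$ and $\varsigma:=\int\phi^2\mathrm d\mu\asymp\varrho$. The dictionary consists of $A$, the functions $A\phi(d)\chi_j(v)$, and zeros. The functional is given by $m_0(W,\gamma)=\gamma(D,1,V)$ and $\ell_h=h^{-q}1(d\in\N_h)$.

Let $G(v)$ be a linear combination of the $\chi_j$ with $|G|\le1/2$ and with coefficients of $\ell_1$ norm at most $B/2$. Put $g(d,v)=\phi(d)G(v)$. Define $P_g$ by giving $(A,Y)=(1,1),(1,-1),(0,0)$ the respective $\mu$-densities
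\[
(1+g)/4,\qquad(1-g)/4,\qquad(1+g)/2 .
\]
Under $P_g$ the pair $(D,V)$ has density $(2+g)/2$, and
\[
\gamma_0=Ag,\qquad\omega_0=A(2+g).
\]
So LD$(B)$(c) holds with no approximation error, because $2+B/2\le B$. The density of $D$ given $Z$ is uniform if $A=1$ and proportional to $1+g$ if $A=0$, which gives (a). For (b), note that $\Ep\gamma(D,1,V)^2\le\frac52\Ep\gamma(X)^2$, and that
\[
\sigma^2\ge\tfrac12\int\ell_h^2(2+g)^2(1-g^2)\,\mathrm d\mu\ge h^{-q}/2 .
\]
Since $G$ has mean zero, the target is $\theta_0(P_g)=\frac12\int\ell_hg^2\,\mathrm d\mu$. Under $P_0$, the law with $g=0$, the target is zero and $\sigma^2=\sigma_0^2:=2h^{-q}$.

\textbf{Step 2: The prior.} Put $\eta=\sqrt{\log p/(4n\varsigma)}$ and $s=\lfloor B/(2\eta)\rfloor$. If $c_1$ is small, then $B\eta\log p\le1/8$ and $B/(4\eta)\le s\le n$. Choose $s$ disjoint groups of the $\chi_j$, each of the same size $M\ge p/(8s)$. Independently for each group, draw one function uniformly and give it a random sign. Let $G$ be $\eta$ times the sum of these signed functions.

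Its coefficients have $\ell_1$ norm $s\eta\le B/2$, and $s\eta^2\le1/(16\log p)$. By Hoeffding's inequality and a union bound over $v$,
\[
\Pr(\max_v|G(v)|>1/2)\le2p\exp\{-1/(8s\eta^2)\}\le2/p .
\]
Condition the prior on $\max|G|\le1/2$. Let $\mathcal P$ consist of $P_0$ and the resulting laws $P_g$. Let $\bar P$ be the mixture of the $P_g^n$.

We have $\int(\mathrm dP_g/\mathrm dP_0)(\mathrm dP_{\tilde g}/\mathrm dP_0)\,\mathrm dP_0=1+\int g\tilde g\,\mathrm d\mu$. With $g,\tilde g$ drawn independently from the unconditioned prior, the chi-square divergence therefore satisfies
\begin{align*}
1+\chi^2(\bar P,P_0^n)&\le(1-2/p)^{-2}\,\Ep\exp\Big(n\int g\tilde g\,\mathrm d\mu\Big)\\
&=(1-2/p)^{-2}\Big(1+\frac{\cosh(n\varsigma\eta^2)-1}{M}\Big)^s\le(1-2/p)^{-2}\exp(8s^2p^{-3/4}).
\end{align*}
Since $s\le n$ and $p\ge n^5$, the total variation distance between $\bar P$ and $P_0^n$ is $O(n^{-7/8})$.

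\textbf{Step 3: The bound.} Every $P_g$ in the mixture has the same target $\theta_1=\frac12s\eta^2\int\ell_h\phi^2\,\mathrm d\mu$. Here $s\eta^2\asymp B\eta$. The integral equals $1$ if $a\ge q/2$, and it is of order $h^{2a}$ otherwise. In both cases
\[
t_1:=\frac{\sqrt n\,\theta_1}{2\sigma_0}\asymp B\sqrt{\log p}\;h^{a\wedge(q/2)}\ge n^{-1/2}.
\]
Let $\mathsf e=\max_{\mathcal P}\mathsf{err}_P(\check\theta,\check\sigma)$ and $\mathcal B=\{\check\theta\le0,\ \check\sigma\le2\sigma_0\}$. Then $P_0^n(\mathcal B)\ge1/2-\mathsf e$. On $\mathcal B$ we have $\sqrt n(\check\theta-\theta_1)/\check\sigma\le-t_1$, so $\bar P(\mathcal B)\le\Phi(-t_1)+\mathsf e$. It follows that
\[
2\mathsf e\ge\tfrac12-\Phi(-t_1)-O(n^{-7/8})\gtrsim t_1\wedge1
\]
for $n\ge n_0$. \qed

\begin{thebibliography}{99}\small

\bibitem{bcchk} Belloni, A., V. Chernozhukov, D. Chetverikov, C. Hansen, and K. Kato (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.

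\bibitem{bousquet} Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \textit{Comptes Rendus Math\'ematique} 334, 495--500.

\bibitem{bcnz} Bradic, J., V. Chernozhukov, W. K. Newey, and Y. Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

\bibitem{bwz} Bradic, J., S. Wager, and Y. Zhu (2019). Sparsity double robust inference of average treatment effects. arXiv:1905.00744.

\bibitem{caiguo} Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \textit{Annals of Statistics} 45, 615--646.

\bibitem{cj} Callaert, H. and P. Janssen (1978). The Berry--Esseen theorem for $U$-statistics. \textit{Annals of Statistics} 6, 417--421.

\bibitem{ct} Cand\`es, E. and T. Tao (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. \textit{Annals of Statistics} 35, 2313--2351.

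\bibitem{dml} Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \textit{Econometrics Journal} 21, C1--C68.

\bibitem{cns} Chernozhukov, V., W. K. Newey, and R. Singh (2022). De-biased machine learning of global and local parameters using regularized Riesz representers. \textit{Econometrics Journal} 25, 576--601. arXiv:1802.08667.

\bibitem{cns2} Chernozhukov, V., W. K. Newey, and R. Singh (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. \textit{Biometrika} 110, 257--264.

\bibitem{fhlz} Fan, Q., Y.-C. Hsu, R. P. Lieli, and Y. Zhang (2022). Estimation of conditional average treatment effects with high-dimensional data. \textit{Journal of Business and Economic Statistics} 40, 313--327.

\bibitem{hlm} Haltmeier, M., H. Li, and A. Munk (2022). A variational view on statistical multiscale estimation. \textit{Annual Review of Statistics and Its Application} 9. arXiv:2106.05828.

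\bibitem{jsw} Jing, B.-Y., Q.-M. Shao, and Q. Wang (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \textit{Annals of Probability} 31, 2167--2215.

\bibitem{kennedy} Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. \textit{Electronic Journal of Statistics} 17, 3008--3049.

\bibitem{kbrw} Kennedy, E. H., S. Balakrishnan, J. M. Robins, and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. \textit{Annals of Statistics} 52, 793--816.

\bibitem{lt} Ledoux, M. and M. Talagrand (1991). \textit{Probability in Banach Spaces}. Springer.

\bibitem{lww} Liu, L., X. Wang, and Y. Wang (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

\bibitem{qiu} Qiu, H. (2025). Model-agnostic bounds for augmented inverse probability weighted estimators' Wald-confidence interval coverage in randomized controlled trials. arXiv:2512.18898.

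\bibitem{qm} Quintas-Mart\'inez, V. (2022). Finite-sample guarantees for high-dimensional DML. arXiv:2206.07386.

\bibitem{rtlv} Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. \textit{Electronic Journal of Statistics} 3, 1305--1321.

\bibitem{sc} Semenova, V. and V. Chernozhukov (2021). Debiased machine learning of conditional average treatment effects and other causal functions. \textit{Econometrics Journal} 24, 264--289.

\bibitem{shao97} Shao, Q.-M. (1997). Self-normalized large deviations. \textit{Annals of Probability} 25, 285--328.

\bibitem{shao99} Shao, Q.-M. (1999). A Cram\'er type large deviation result for Student's $t$-statistic. \textit{Journal of Theoretical Probability} 12, 385--398.

\bibitem{sz} Shao, Q.-M. and W.-X. Zhou (2016). Cram\'er type moderate deviation theorems for self-normalized processes. \textit{Bernoulli} 22, 2029--2079.

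\bibitem{suz} Su, L., T. Ura, and Y. Zhang (2019). Non-separable models with high-dimensional data. \textit{Journal of Econometrics} 212, 646--677.

\end{thebibliography}

\end{document}
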